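\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\So}{S_{\rm OS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prog}{\operatorname{prog}}

\title{Optimal Complexity of Variance-Reduced Stochastic\\
Nonconvex--Concave Minimax Optimization at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the stochastic first-order complexity of
nonconvex--concave minimax optimization when variance reduction is allowed.
Let $L$ be the smoothness constant, $D$ the dual radius, $\Delta$ the initial gap,
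$\sigma^2$ the variance, and $\bar L\ge L$ the mean-square-smoothness constant.
For Moreau-envelope stationarity, Song and Xu obtained the lower bound
$\Omega(L^2D\Delta\eps^{-3}+L^3D^2\Delta\sigma^2\eps^{-6})$.
Their theorem concerns zero-respecting algorithms, requires $\sigma\le\bar LD/4$,
and assumes that a deterministic bound transfers to batched queries.
We remove all three conditions. In the same oracle model and accuracy range, the
complexity for arbitrary randomized algorithms with same-sample batches of any
fixed size $K\ge2$ is
\[
\Theta\!\left(\frac{L^2D\Delta}{\eps^3}+\frac{L^2D^2\sigma^2}{\eps^4}
+\frac{L^3D^2\Delta}{\eps^6}
\min\Big\{\sigma^2,\ \bar L^2D^2+\frac{\sigma\bar L\eps}{L}\Big\}\right)
\]
for every $\sigma\ge0$. This is a special case of matching bounds for noise with a
finite moment of any order $q\in(1,2]$ and separate smoothness constants in the
primal and dual variables. With $\nu=q/(q-1)$, the optimal order is
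$\eps^{-2\nu-2}$ in general, $\eps^{-2\nu-1}$ for smooth noise that depends only on
the primal variable, and $\eps^{-2\nu}$ for additive noise.
No bound contains a logarithmic factor.
\end{abstract}

\noindent\textbf{Keywords:} nonconvex--concave minimax optimization, oracle
complexity, variance reduction, randomized algorithms, heavy-tailed noise

\section{Introduction}

Robust and adversarial learning problems often take the form
\[
\min_{x\in X}\Phi(x),\qquad \Phi(x):=\max_{y\in Y}F(x,y),
\]
with $F$ smooth and accessible through noisy gradients. We consider the
nonconvex--concave (NC--C) case: $F$ is concave in $y$, the set $Y$ is bounded, and
nothing beyond smoothness is assumed in $x$. As $\Phi$ need not be differentiable,
the target is a point at which its Moreau envelope has gradient norm at most $\eps$.

In single-level nonconvex optimization, evaluating one sample at two points lowers
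the complexity from $\eps^{-4}$ to $\eps^{-3}$~\cite{spider,arjevani}.
Song and Xu~\cite{song} showed that zero-respecting algorithms gain nothing comparable
on NC--C problems, provided that $\sigma\le\bar LD/4$.
They asked whether the barrier holds for other algorithms.
Their noise condition leaves a second question. It says that the noise is no larger
than the amount by which a sample gradient may vary across the dual domain,
so it excludes the case in which gradient differences are most useful.

We answer both questions. The barrier holds for all randomized algorithms.
Beyond $\sigma\asymp\bar LD$ the complexity follows a different formula, which has two
further terms. We prove lower bounds for all terms and give one algorithm that attains them.

\subsection{Related work}

\paragraph{Nonconvex optimization.}
Robust zero-chains and random embeddings were developed by Woodworth and
Srebro~\cite{woodworth} and Carmon et al.~\cite{carmon}.
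Arjevani et al.~\cite{arjevani} added Bernoulli gates and proved the optimality of
recursive gradient estimators~\cite{sarah,spider}.
Fradin et al.~\cite{fradin} obtained heavy-tailed versions of these bounds for
zero-respecting algorithms.

\paragraph{Nonconvex--concave minimax optimization.}
With exact gradients, the order $L^2D\Delta\eps^{-3}$ is necessary for
zero-respecting methods~\cite{wugu,zhangxu} and for deterministic methods~\cite{pan},
and it is attained without logarithms in~\cite{pan}.
The device of inserting an inner chain between primal coordinates goes back
to~\cite{li,zhang21}.
Under bounded variance, Wu, Gu and Yang~\cite{wugu} proved the zero-respecting bound
$\Omega(L^3D^2\Delta\sigma^2\eps^{-6})$.
The methods SAPD+~\cite{sapd}, SPDE and VR-SPDE~\cite{spde} use $O(\eps^{-6})$ samples.
The closest lower bound to ours is the main theorem of~\cite{song}.
We borrow its product weights and its idea of gating a link between two dual coordinates.

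\paragraph{Finite sums.}
Wu et al.~\cite{finite} treat randomized algorithms for NC--C sums of $n$ components.
With $A=L\Delta/\eps^2$ and $B=LD/\eps\ge1$, they obtain
$\widetilde\Theta(n+A\min\{\sqrt nB+B^4,n^{3/4}B\})$.
Their case $n=1$ already gives our deterministic term for single queries.
Three ideas used below also appear there: a recursive estimator at a fixed dual anchor,
a slowly advancing primal coordinate, and a chain with only one active stage at nearly
stationary points. Formally putting $n=(LD\sigma/\eps^2)^2$ in their first branch
predicts our large-noise rate for $q=2$ and $\bar L=L$.
Their model, however, has no variance constraint, uses one smoothness constant, and lets
the algorithm select and revisit components. Their theorems therefore do not give
the stochastic bounds proved here.

\subsection{Main results and contributions}

Suppose that the gradient noise has $L^q$ norm at most $\sigma$, and that in this norm
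it is $\ell_x$-Lipschitz in $x$ and $\ell_y$-Lipschitz in $y$.
Put $\nu:=q/(q-1)$ and $\mathcal N:=N_{\rm det}+N_{\rm add}+N_x+N_y$, where
\begin{equation}\label{eq:rate}
\begin{aligned}
N_{\rm det}&:=\frac{L^2D\Delta}{\eps^3},&
N_x&:=\frac{L\Delta}{\eps^2}\min\Big\{1,\frac{\ell_x\eps}{L\sigma}\Big\}
\Big(\frac{LD\sigma}{\eps^2}\Big)^{\nu},\\
N_{\rm add}&:=\Big(\frac{LD\sigma}{\eps^2}\Big)^{\nu},\qquad&
N_y&:=\frac{L\Delta}{\eps^2}\Big(\frac{LD\min\{\sigma,\ell_yD\}}{\eps^2}\Big)^{\nu}.
\end{aligned}
\end{equation}
When $\sigma=0$, only $N_{\rm det}$ remains.

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{An unconditional lower bound for all randomized algorithms.}
Theorem~\ref{thm:lower} shows that $\Omega(\mathcal N)$ rounds are necessary at every
noise level, even with exact function values and exact primal gradients.
It also covers zero-respecting algorithms with unlimited finite batches, so it
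contains the main theorem of~\cite{song}.

\item \textbf{A matching upper bound.}
Theorem~\ref{thm:upper} gives a method that uses $O(\mathcal N)$ samples, each at no
more than two points. For fixed parameters with $\sigma>0$, the optimal exponent of
$1/\eps$ is therefore $2\nu+2$ if $\ell_y>0$, is $2\nu+1$ if
$\ell_y=0<\ell_x<\infty$, and is $2\nu$ if $\ell_x=\ell_y=0$.
For $q=2$ these exponents are $6$, $5$ and $4$.

\item \textbf{The complexity under mean-squared smoothness.}
Theorem~\ref{thm:mss} gives the formula in the abstract.
At large noise it differs polynomially from the earlier rates on both sides.
For example, let $L=\bar L=D=1$ and $\Delta=\sigma=\eps^{-2}$.
The bound of~\cite{song}, at its largest admissible noise, is $\eps^{-8}$.
The bounded-variance rate is $\eps^{-12}$. The true complexity is $\Theta(\eps^{-9})$.
\end{enumerate}

Table~\ref{tab} compares the statements.

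\begin{table}[t]
\centering\small
\caption{Stochastic NC--C bounds. BV stands for bounded variance, MSS for
BV with mean-squared smoothness, and ZR for zero-respecting.}\label{tab}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Reference&Algorithms&Noise&Bound\\
\midrule
\cite{wugu}&ZR&BV&$\Omega(L^3D^2\Delta\sigma^2\eps^{-6})$\\
\cite{song}&ZR&MSS, $\sigma\le\bar LD/4$&$\Omega(L^3D^2\Delta\sigma^2\eps^{-6})$\\
\cite{sapd,spde}&specific methods&BV or MSS&$O(\eps^{-6})$\\
\textbf{Theorem~\ref{thm:mss}}&all randomized&MSS, every $\sigma$&
$\Theta(\mathcal N_{\rm MSS})$, see \eqref{eq:mss}\\
\textbf{Theorems~\ref{thm:lower}, \ref{thm:upper}}&all randomized&
every $q,\sigma,\ell_x,\ell_y$&$\Theta(\mathcal N)$, see \eqref{eq:rate}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.}
Norms without a subscript are Euclidean, and $\|Z\|_{L^q}:=(\E\|Z\|^q)^{1/q}$.
We write $t_+:=\max\{t,0\}$, denote projection onto $Z$ by $\Pi_Z$, and set
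$0\cdot\infty:=0$. The letter $C$ denotes a universal constant that may change between lines.
Constants hidden by $O$, $\Omega$, $\Theta$ and $\asymp$ depend on $q$ only.

\paragraph{Organization.}
Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:frame} builds the hard
objectives. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper
bounds. Longer computations are in the appendices.

\section{Problem setup and oracle complexity}\label{sec:setup}

\subsection{Problem class and stationarity}

\begin{definition}[NC--C class]
The class $\mathcal F(L,\Delta,D)$ contains the functions $F:X\times Y\to\R$, in any
finite dimensions, with the following properties.
The sets $X,Y$ are closed, convex and contain the origin, and $\|y\|\le D$ on $Y$.
The gradient $\nabla F$ is $L$-Lipschitz, each $F(x,\cdot)$ is concave, and
$\Phi(0)-\inf_X\Phi\le\Delta$.
\end{definition}

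\begin{definition}[Optimization stationarity]
The function $\Phi+L\|\cdot-x\|^2$ is $L$-strongly convex on $X$.
Let $x^+$ be its minimizer. Then $\So(x):=2L\|x-x^+\|$ is the gradient norm of the
Moreau envelope with parameter $1/(2L)$.
\end{definition}

Our lower bound rules out $\E\So(\widehat x)\le\eps$, and our upper bound achieves
$\E\So(\widehat x)^2\le\eps^2$. Both results therefore hold for both criteria.
As in~\cite{song}, the accuracy range is
\begin{equation}\label{eq:range}
0<\eps\le c_0\min\{\sqrt{L\Delta},LD\},
\end{equation}
where $c_0\le1$ is a universal constant fixed in Section~\ref{sec:lower}.

\subsection{Stochastic oracle model}

\begin{definition}[Oracle class]
Let $q\in(1,2]$, $\sigma\ge0$ and $\ell_x,\ell_y\in[0,\infty]$.
At $z=(x,y)$, an oracle in $\mathcal O_q(\sigma,\ell_x,\ell_y)$ returns $F(z)$ and a
measurable vector $G(z;\xi)=\nabla F(z)+\zeta(z;\xi)$, where $\E\zeta(z;\xi)=0$ and
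\[
\|\zeta(z;\xi)\|_{L^q}\le\sigma,\qquad
\|\zeta(z;\xi)-\zeta(z';\xi)\|_{L^q}\le\ell_x\|x-x'\|+\ell_y\|y-y'\|
\]
for all feasible $z,z'$. An unbiased oracle is \emph{$\bar L$-mean-square smooth}
($\bar L$-MSS) if $\|G(z;\xi)-G(z';\xi)\|_{L^2}\le\bar L\|z-z'\|$.
\end{definition}

Taking $\ell_x=\ell_y=\infty$ leaves only the moment bound.
Taking $\ell_x=\ell_y=0$ gives additive noise.

\subsection{Algorithm classes and complexity}

\begin{definition}[Algorithms with same-sample access]
An algorithm knows $X$, $Y$ and the parameters. In each \emph{round} it selects a
finite batch of feasible points, as a measurable function of a random seed and the
earlier answers. The whole batch is answered with one fresh sample $\xi$.
After a prescribed number of rounds it outputs some $\widehat x\in X$.

The class $\mathcal A_K$ contains all such algorithms with batches of size at most $K$.
The class $\mathcal A_{\rm zr}$ has no limit on batch size, but its queries and output
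must be supported on coordinates that were nonzero in some earlier gradient answer.
\end{definition}

The class $\mathcal A_{\rm zr}$ is that of~\cite{song}.
For $\mathcal A_K$, the value of $K$ affects the dimension of our hard instance but
not the bound. The reason for fixing $K$ is that a batch larger than the dimension can
recover $\nabla F$ from exact values by finite differences.

\section{Common hard-instance framework}\label{sec:frame}

All four terms of $\mathcal N$ come from one family of objectives.
Its parameters are the number of stages $m\ge1$, the number $M\ge1$ of dual
coordinates per stage, and a real number $\Lambda\ge1$.
The last one sets how far a primal coordinate must travel before the next stage opens.

\subsection{A robust primal--dual chain}

Define the scalar functions
\begin{gather*}
\chi(t):=\int_0^t\min\{1,(4-|s|)_+\}\,ds,\qquad
h(t):=\int_0^t\min\{1,s_+\}\,ds,\qquad
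b(t):=\frac18-\frac{\chi(t)}{64},\\
g(t):=-15\int_0^t\min\{1,(2|s|-1)_+,(2\Lambda+1-s)_+\}\,ds.
\end{gather*}
Thus $\chi(t)=t$ on $[-3,3]$, $|\chi|\le7/2$, and $1/16<b<3/16$.
Fix a $C^\infty$ function $\vartheta$ with $0\le\vartheta'\le2$ that equals $0$ on
$(-\infty,1]$ and $\pi/2$ on $[2,\infty)$.
For $u\in\R^m$ we use a stretched version of the weights of~\cite{song}:
\[
W_i(u):=\cos^2\vartheta(u_i/\Lambda)\prod_{j<i}\sin^2\vartheta(u_j/\Lambda).
\]
For $v\in\R^{mM}$ put $s_{i,j}:=\sqrt M\,v_{i,j}$, and let
\begin{equation}\label{eq:f}
\begin{aligned}
f(u,v):=\sum_{i=1}^m\Big[&g(u_i)+W_i(u)\chi(s_{i,1})-\tfrac12(|s_{i,1}|-3)_+^2\\
&-\frac M2\sum_{j=1}^{M-1}\Big(s_{i,j}-s_{i,j+1}-\frac1{4M}\Big)_+^2
-h\big(s_{i,M}-b(u_i)\big)\Big].
\end{aligned}
\end{equation}
List the $n:=m(M+1)$ coordinates in the order
\[
w=(v_{1,1},\dots,v_{1,M},u_1,\ \dots,\ v_{m,1},\dots,v_{m,M},u_m).
\]
Set $\tau:=1/(16M^{3/2})$ and $\prog(w):=\max\{k:|w_k|>\tau\}$, with $\max\varnothing:=0$.

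\begin{lemma}[Properties of the chain]\label{lem:chain}
The map $W=(W_1,\dots,W_m)$ is $(4/\Lambda)$-Lipschitz and satisfies $\|W\|\le1$. Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Concavity and smoothness.} Each $f(u,\cdot)$ is concave, and
$(u,v)\mapsto f(u,v/M)$ has a $C$-Lipschitz gradient.
\item \textbf{Size bounds.} We have $f(u,0)\ge-45m\Lambda$, $f(0,v)\le4$,
$\|\nabla_uf\|\le30\sqrt m$, and $\langle\nabla_uf,u\rangle\ge-120m\Lambda$.
\item \textbf{Gradient barrier.} If $u_m<1$ and $v^*$ maximizes
$f(u,v)-\frac12\|v\|^2$ over $\|v\|\le2$, then $\|\nabla_uf(u,v^*)\|\ge2^{-10}$.
\item \textbf{Robust chain property.} If $k\ge\prog(w)+2$, then $\partial_kf(w)=0$.
If the position of $v_{i,j}$ exceeds $\prog(w)$, then
\[
\frac{\partial f}{\partial v_{i,j}}=
\begin{cases}\sqrt M\,W_i(u),&j=1,\\
M^{3/2}\big(s_{i,j-1}-s_{i,j}-\frac1{4M}\big)_+,&j\ge2.\end{cases}
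\]
\end{enumerate}
\end{lemma}

Appendix~\ref{app:chain} contains the proof.

\subsection{From the chain to optimization stationarity}

We hide each coordinate in its own copy of $\R^d$.
Given unit vectors $c_1,\dots,c_n\in\R^d$, one for each position, let
$U\in\R^{md\times m}$ and $V\in\R^{mMd\times mM}$ be the block-diagonal matrices formed
from the primal and the dual vectors, respectively. Their columns are orthonormal. Put
\[
R:=2^{18}m\Lambda,\qquad \rho(x):=R\,\chi(\|x\|/R)\,\frac{x}{\|x\|},\qquad\rho(0):=0.
\]
With a universal constant $C_*\ge1$ from Appendix~\ref{app:adm}, set
\[
\beta:=\frac{2^{14}C_*\eps}{L},\qquad\alpha:=\frac{L\beta^2}{2C_*}.
\]
Let $X:=\R^{md}$ and $Y:=\{y\in\R^{mMd}:\|y\|\le D\}$. For $(x,y)\in X\times Y$ write
$\tilde x:=x/\beta$, $\tilde y:=2y/D$, $u:=U^\top\rho(\tilde x)$ and $v:=V^\top\tilde y$.
The hard objective is
\begin{equation}\label{eq:F}
F(x,y):=\alpha\Big[f(u,v)+\tfrac12(\|\tilde x\|-R)_+^2-\tfrac12\|\tilde y\|^2\Big].
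\end{equation}

\begin{lemma}[Admissibility and Moreau barrier]\label{lem:adm}
Suppose that
\begin{equation}\label{eq:cond}
2M\beta\le D,\qquad 50\alpha m\Lambda\le\Delta.
\end{equation}
Then $F\in\mathcal F(L,\Delta,D)$, and $\nabla F$ is $(L/2)$-Lipschitz.
Every $x$ with $u_m\le1/2$ satisfies $\So(x)\ge4\eps$.
\end{lemma}

This is proved in Appendix~\ref{app:adm}.

\subsection{Progress of arbitrary algorithms}

Let $I\subset\{1,\dots,n\}$ be the set of positions of $v_{1,M},\dots,v_{m,M}$.
A \emph{gate} is a continuous map $\Gamma:\R^n\to\R^n$, with values supported on $I$, such that
\begin{equation}\label{eq:gate}
\Gamma_k(w)=\partial_kf(w)\qquad\text{whenever }k\in I\text{ and }k>\prog(w).
\end{equation}
Given a gate, $p\in(0,1]$ and $\omega\sim\operatorname{Bernoulli}(p)$, let
$\gamma=(\gamma_u,\gamma_v):=\nabla f(w)+(\omega/p-1)\Gamma(w)$ and
\begin{equation}\label{eq:G}
G(x,y;\omega):=\left(\frac\alpha\beta\Big[\nabla\rho(\tilde x)^\top U\gamma_u
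+(\|\tilde x\|-R)_+\frac{\tilde x}{\|\tilde x\|}\Big],\
\frac{2\alpha}D\big[V\gamma_v-\tilde y\big]\right).
\end{equation}
This is an unbiased estimate of $\nabla F$ whose primal part is exact.
For $p=1$ it equals $\nabla F$, and no gate is needed.

\begin{lemma}[Progress bound]\label{lem:prog}
Assume \eqref{eq:cond}. Let an algorithm in $\mathcal A_K$ or $\mathcal A_{\rm zr}$ use
$N\le\max\{mM,m/(4p)\}$ rounds. Then there are $d$ and $c_1,\dots,c_n$ for which its
output under the oracle \eqref{eq:G} satisfies $\E\So(\widehat x)\ge2\eps$.
\end{lemma}

\begin{proof}
Define a frontier from the samples $\omega_1,\omega_2,\dots$ alone. Let $k_0:=0$.
Let $k_t:=k_{t-1}$ if $k_{t-1}=n$, or if $k_{t-1}+1\in I$ and $\omega_t=0$.
Otherwise let $k_t:=k_{t-1}+1$.
The event $k_N=n$ requires both $N\ge n>mM$ and $\sum_{t\le N}\omega_t\ge m$.
By Markov's inequality it has probability at most $1/4$.
Lemma~\ref{lem:chain}(iv) and \eqref{eq:gate} show that, for a query in round $t$,
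\begin{equation}\label{eq:supp}
\prog(w)\le k_{t-1}\quad\Longrightarrow\quad\operatorname{supp}\gamma\subseteq\{1,\dots,k_t\}.
\end{equation}
Regard $(\widehat x,0)$ as a query in round $N+1$. Let $\mathcal E$ be the event that,
for every $t\le N+1$, all queries of round $t$ satisfy $\prog(w)\le k_{t-1}$.
On $\mathcal E\cap\{k_N<n\}$ the output has $|u_m|\le\tau$, so
$\So(\widehat x)\ge4\eps$ by Lemma~\ref{lem:adm}.
It suffices to show $\Pr(\mathcal E)\ge3/4$.

For $\mathcal A_{\rm zr}$, take $d=1$ and $c_k=1$.
The map $\rho$ preserves supports, and $\nabla\rho(\tilde x)^\top\gamma_u$ is a linear
combination of $\gamma_u$ and $x$. By \eqref{eq:supp} and induction, the answers of
round $t$ are supported on the first $k_t$ positions. Hence $\mathcal E$ holds almost surely.

For $\mathcal A_K$, let $J:=K(N+1)$ and $d\ge J(1+64nR^2/\tau^2)$.
Draw the $c_k$ independently and uniformly from the unit sphere.
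Condition on the seed and on all $\omega_t$.
Consider the \emph{censored run}, in which the entries of $\gamma$ beyond $k_t$ are
replaced by zero in round $t$, while function values are left unchanged.
If $\mathcal E$ holds for this run, then \eqref{eq:supp} shows that censoring changed
nothing, so the true run is identical. We may therefore analyze the censored run.

Fix $k$, and condition also on all $c_{k'}$ with $k'\ne k$.
For each query, $w_k=\langle c_k,a\rangle$, where $a\in\R^d$ is the corresponding block of
$(\rho(\tilde x),\tilde y)$ and $\|a\|\le4R$.
List these blocks as $a_1,a_2,\dots$ for the queries in rounds $t\le N+1$ with $k_{t-1}<k$.
There are at most $J$ of them. All answers preceding these queries involve $c_k$ only
through $w_k$. Thus $a_j$ is a function of $\langle c_k,a_1\rangle,\dots,\langle c_k,a_{j-1}\rangle$.

Gram--Schmidt, with padding when a vector is dependent, gives orthonormal
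$e_1,\dots,e_J$ such that $a_j\in\operatorname{span}(e_1,\dots,e_j)$ and $e_j$ is a function of
$\langle c_k,e_1\rangle,\dots,\langle c_k,e_{j-1}\rangle$.
Given these $j-1$ numbers, the component of $c_k$ orthogonal to $e_1,\dots,e_{j-1}$ is
rotationally invariant in that complement and has norm at most one.
Hence $\E\langle c_k,e_j\rangle^2\le1/(d-J)$, and
\[
\Pr\Big(\max_j|\langle c_k,a_j\rangle|>\tau\Big)
\le\Pr\Big(\sum_{j\le J}\langle c_k,e_j\rangle^2>\frac{\tau^2}{16R^2}\Big)
\le\frac{16R^2J}{\tau^2(d-J)}\le\frac1{4n}.
\]
A union bound over $k$ gives $\Pr(\mathcal E)\ge3/4$.
So $\E\So(\widehat x)\ge2\eps$ on average over the $c_k$, and therefore for some fixed choice.
\end{proof}

\section{The stochastic NC--C lower bound}\label{sec:lower}

Choose $c_0$ so that \eqref{eq:range} implies $4\beta\le D$ and $50\alpha\le\Delta$.
Note that $\beta\asymp\eps/L$ and $\alpha\asymp\eps^2/L$.

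\subsection{Three stochastic oracles}

We use a constant gate, a gate depending only on $u$, and a gate depending only on $v$.
Write $\Gamma^{(i)}$ for the entry of $\Gamma$ at the position of $v_{i,M}$.

\begin{lemma}[Admissible oracles]\label{lem:oracles}
Let $\sigma>0$. Each of the following choices defines a gate and places the oracle
\eqref{eq:G} in $\mathcal O_q(\sigma,\ell_x,\ell_y)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $m=M=\Lambda=1$, $\Gamma^{(1)}=1$, and $1/p=\max\{1,(D\sigma/(4\alpha))^\nu\}$.
\item For $\ell_x>0$: $M=1$, $\Lambda=\max\{1,4\sigma/(\beta\ell_x)\}$,
$\Gamma^{(i)}=W_i(u)$, and $p$ as in (a).
\item $M=2$, $\Lambda=1$, $\Gamma^{(i)}=(4v_{i,1}-4v_{i,2}-\sqrt2/4)_+$, and
\[
1/p=\max\big\{1,\big(D\min\{\sigma,\ell_yD\}/(48\alpha)\big)^\nu\big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition \eqref{eq:gate} follows from Lemma~\ref{lem:chain}(iv).
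In (a) we also use that $\prog(w)=0$ implies $W_1(u)=1$.
If $p=1$ there is no noise, so assume $p<1$.
The noise is $(\omega/p-1)(2\alpha/D)(0,V\Gamma_v)$, and
\[
\E|\omega/p-1|^q=p^{1-q}(1-p)^q+1-p\le2p^{1-q}.
\]
With $\kappa:=4\alpha p^{-1/\nu}/D$, it follows that
\[
\|\zeta(z)\|_{L^q}\le\kappa\|\Gamma(w)\|,\qquad
\|\zeta(z)-\zeta(z')\|_{L^q}\le\kappa\|\Gamma(w)-\Gamma(w')\|.
\]
In (a) and (b), $\kappa=\sigma$ and $\|\Gamma\|\le1$. In (a) the gate is constant.
In (b) it does not depend on $y$, and $x\mapsto u$ is $(1/\beta)$-Lipschitz.
The noise is therefore Lipschitz in $x$ with constant $4\sigma/(\Lambda\beta)\le\ell_x$.

In (c), $\kappa=\min\{\sigma,\ell_yD\}/12$. The gate does not depend on $x$, vanishes at
$v=0$, and is $6$-Lipschitz in $v$. So it has norm at most $12$ and is $(12/D)$-Lipschitz in $y$.
\end{proof}

\subsection{Complexity lower bound}

\begin{theorem}[Lower bound at every noise level]\label{thm:lower}
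For each $q\in(1,2]$ there is $c_q>0$ with the following property.
Let $L,\Delta,D>0$, $\sigma\ge0$, $\ell_x,\ell_y\in[0,\infty]$ and $K\ge1$, and assume
\eqref{eq:range}. For every algorithm in $\mathcal A_K\cup\mathcal A_{\rm zr}$ that uses at
most $c_q\mathcal N$ rounds, there are $F\in\mathcal F(L,\Delta,D)$ and an oracle in
$\mathcal O_q(\sigma,\ell_x,\ell_y)$ such that
\[
\E\So(\widehat x)\ge2\eps.
\]
The objective can be taken $(L/2)$-smooth, with an unconstrained primal variable and an
exact primal gradient.
\end{theorem}

\begin{proof}
It is enough to obtain a constant multiple of each of the four terms, and then to use
the instance for the largest one. In each case we take parameters satisfying
\eqref{eq:cond} and apply Lemma~\ref{lem:prog}.
Let $m_0:=\lfloor\Delta/(50\alpha)\rfloor\asymp L\Delta/\eps^2$.

For $N_{\rm det}$, take $m=m_0$, $M=\lfloor D/(2\beta)\rfloor$ and $\Lambda=p=1$.
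The oracle is exact, and $mM\asymp N_{\rm det}$. This settles the case $\sigma=0$, so let $\sigma>0$.

For $N_{\rm add}$, Lemma~\ref{lem:oracles}(a) gives $m/p=\Omega(N_{\rm add})$.

For $N_y$, Lemma~\ref{lem:oracles}(c) with $m=m_0$ gives $m/p=\Omega(N_y)$.

For $N_x$, we may assume $\ell_x>0$. With $\Lambda$ as in Lemma~\ref{lem:oracles}(b), we have
$N_x\asymp N_{\rm add}\,\Delta/(\alpha\Lambda)$.
If $\Delta<50\alpha\Lambda$, then $N_x=O(N_{\rm add})$, which is already covered.
Otherwise take $m=\lfloor\Delta/(50\alpha\Lambda)\rfloor\ge1$, which gives $m/p=\Omega(N_x)$.
\end{proof}

\section{A matching upper bound}\label{sec:upper}

Dividing $F$, $G$, $\Delta$, $\eps$, $\sigma$, $\ell_x$ and $\ell_y$ by $L$ leaves
$\mathcal N$ unchanged. In the proofs we therefore take $L=1$. Fix $\theta:=2^{-8}$.
We use the von Bahr--Esseen inequality~\cite{vbe} for vector martingale differences $Z_i$:
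\begin{equation}\label{eq:vbe}
\E\Big\|\sum_iZ_i\Big\|^q\le2\sum_i\E\|Z_i\|^q.
\end{equation}
To see that it is dimension-free, note that the parallelogram law gives
$\|a+e\|^q+\|a-e\|^q\le2\|a\|^q+2\|e\|^q$. Bounding $\|a-e\|^q$ below by convexity yields
$\|a+e\|^q\le\|a\|^q+q\|a\|^{q-2}\langle a,e\rangle+2\|e\|^q$, and \eqref{eq:vbe} follows by induction.

\subsection{An anchored proximal step}

The method takes proximal steps inside balls of radius $r$.
Each step requires the following solver.

\begin{lemma}[Inner solver]\label{lem:inner}
Let $0<r\le D$. Let $Z$ be a compact convex set that contains a point $c$ and lies within
distance $r$ of it. Let $\psi$ have a $3$-Lipschitz gradient on $Z\times Y$, and be
$1$-strongly convex in $x$ and concave in $y$.
Suppose that each call returns an estimate of $\nabla\psi$ which, given the past, is unbiased
and has $L^q$ error at most $s$.
Then $O(D/r+(sD/r^2)^\nu)$ calls produce $\bar x\in Z$ with
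\[
\E\max_{y\in Y}\psi(\bar x,y)-\min_{x\in Z}\max_{y\in Y}\psi(x,y)\le\theta r^2.
\]
\end{lemma}

The solver and its analysis are in Appendix~\ref{app:inner}.
For $c\in X$, define $\Psi_c:=\Phi+\|\cdot-c\|^2$ and $Z_c:=\{x\in X:\|x-c\|\le r\}$.

\begin{lemma}[Anchored step]\label{lem:step}
Let $0<r\le D$ and $s:=\min\{2\sigma,\ell_xr+\ell_yD\}$.
Given $c\in X$ and any vector $\widehat g$, one can use $O(D/r+(sD/r^2)^\nu)$ two-point
rounds to find $c'\in Z_c$ with
\[
\E\Psi_c(c')-\min_{Z_c}\Psi_c\le\theta r^2+3D\,\|\widehat g-\nabla F(c,0)\|.
\]
\end{lemma}

\begin{proof}
Let $\delta:=\widehat g-\nabla F(c,0)$ and
$\psi(x,y):=F(x,y)+\|x-c\|^2+\langle\delta,(x-c,y)\rangle$. The vector
\[
G(x,y;\xi)-G(c,0;\xi)+\widehat g+(2(x-c),0)
\]
is computable in one round. It is unbiased for $\nabla\psi(x,y)$, and its $L^q$ error on
$Z_c\times Y$ is at most $s$. Apply Lemma~\ref{lem:inner}.
The linear term of $\psi$ is at most $\sqrt2D\|\delta\|$ in absolute value, so removing it
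changes the gap by at most $3D\|\delta\|$.
\end{proof}

\subsection{Complexity upper bound}

\paragraph{The method.}
Set
\begin{gather*}
r:=\eps,\qquad T:=\lceil16\Delta/r^2\rceil,\qquad\eta:=\frac{\theta r^2}{3D},\\
B_0:=1+\lfloor(4\sigma/\eta)^\nu\rfloor,\qquad
Q:=\min\{T,\,1+\lfloor\sigma/(\ell_xr)\rfloor\},
\end{gather*}
with $Q:=T$ if $\ell_x=0$. If $Q\ge2$, let $B_1:=\lceil B_0/(Q-1)\rceil$.
Start from $x_0=0$, and do the following for $t=0,\dots,T-1$.
\begin{enumerate}
\item If $Q$ divides $t$, let $\widehat g_t$ be the mean of $B_0$ fresh samples of
$G(x_t,0;\xi)$. Otherwise obtain $\widehat g_t$ by adding to $\widehat g_{t-1}$ the mean of
$B_1$ fresh samples of $G(x_t,0;\xi)-G(x_{t-1},0;\xi)$.
\item Compute $x_{t+1}$ from $(x_t,\widehat g_t)$ by Lemma~\ref{lem:step}.
\end{enumerate}
Return a uniformly random element $\widehat x$ of $x_0,\dots,x_{T-1}$.

\begin{proposition}[First-moment guarantee]\label{prop:first}
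Let $L=1$, $\eps\le D$ and $\eps^2\le32\Delta$.
The method uses $O(\mathcal N)$ rounds and satisfies $\E\So(\widehat x)\le\eps$.
\end{proposition}

\begin{proof}
\emph{Anchor error.} The error $\delta_t:=\widehat g_t-\nabla F(x_t,0)$ is a sum of
martingale differences, one for each sample drawn in Step~1 since the last refresh.
We have $\|x_t-x_{t-1}\|\le r$ and $(Q-1)\ell_xr\le\sigma$. So \eqref{eq:vbe} gives
\[
\E\|\delta_t\|^q\le2\sigma^qB_0^{1-q}+2(Q-1)(\ell_xr)^qB_1^{1-q}
\le4\sigma^qB_0^{1-q}\le\eta^q,
\]
where the term with $B_1$ is absent if $Q=1$. Lemma~\ref{lem:step} now yields
\begin{equation}\label{eq:stepgap}
\E\Big[\Psi_{x_t}(x_{t+1})-\min_{Z_{x_t}}\Psi_{x_t}\Big]\le2\theta r^2.
\end{equation}

\emph{Descent.} Let $d_t:=\|x_t-x_t^+\|$. Strong convexity gives
$\Psi_{x_t}(x_t)-\Psi_{x_t}(x_t^+)\ge d_t^2/2$.
Moving a distance $\min\{d_t,r\}$ toward $x_t^+$ and using convexity, we get
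\[
\Phi(x_t)-\min_{Z_{x_t}}\Psi_{x_t}\ge\tfrac12d_t\min\{d_t,r\}\ge\frac r4\So(x_t)-\frac{r^2}8.
\]
Since $\Phi(x_{t+1})\le\Psi_{x_t}(x_{t+1})$, summing over $t$ and using \eqref{eq:stepgap} gives
\[
\E\So(\widehat x)\le\frac{4\Delta}{Tr}+\frac r2+8\theta r\le r.
\]

\emph{Cost.} Note that $T\asymp\Delta/r^2=O(N_{\rm det})$.
If $\sigma=0$, the cost is $O(TD/r)$, so let $\sigma>0$.
Step~1 has at most $2T/Q$ epochs, each costing at most $2B_0+Q$ rounds.
Since $T/Q\le1+T\min\{1,\ell_xr/\sigma\}$, its total cost is $O(T+N_{\rm add}+N_x)$.
Step~2 costs $O(TD/r+T(sD/r^2)^\nu)$, and
\[
s^\nu=O\big(\sigma^\nu\min\{1,\ell_xr/\sigma\}+\min\{\sigma,\ell_yD\}^\nu\big).
\]
Its total cost is therefore $O(N_{\rm det}+N_x+N_y)$.
\end{proof}

\begin{theorem}[Matching upper bound]\label{thm:upper}
For all parameters as in Theorem~\ref{thm:lower}, some algorithm in $\mathcal A_2$ uses
$O(\mathcal N)$ rounds and guarantees $\E\So(\widehat x)^2\le\eps^2$ for every
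$F\in\mathcal F(L,\Delta,D)$ and every oracle in $\mathcal O_q(\sigma,\ell_x,\ell_y)$.
It does not use function values.
\end{theorem}

Appendix~\ref{app:second} derives this from Proposition~\ref{prop:first} by selecting
among independent runs.

\subsection{Mean-square-smooth oracles}

\begin{theorem}[Optimal complexity under MSS]\label{thm:mss}
Let $L,\Delta,D>0$, $\bar L\ge L$ and $\sigma\ge0$, and assume \eqref{eq:range}.
Consider $\mathcal F(L,\Delta,D)$ with unbiased $\bar L$-MSS oracles of variance at most
$\sigma^2$. For every $K\ge2$, and for either stationarity criterion, the optimal number
of rounds over $\mathcal A_K$ is within universal constant factors of
\begin{equation}\label{eq:mss}
\mathcal N_{\rm MSS}:=\frac{L^2D\Delta}{\eps^3}+\frac{L^2D^2\sigma^2}{\eps^4}
+\frac{L^3D^2\Delta}{\eps^6}\min\Big\{\sigma^2,\ \bar L^2D^2+\frac{\sigma\bar L\eps}L\Big\}.
\end{equation}
The lower bound also holds for $\mathcal A_1$ and $\mathcal A_{\rm zr}$.
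\end{theorem}

\begin{proof}
For $q=2$ and $\ell_x=\ell_y\in\{\bar L/2,\bar L\}$ we have $\mathcal N\asymp\mathcal N_{\rm MSS}$.
Unbiasedness gives
\[
\|G(z)-G(z')\|_{L^2}^2=\|\nabla F(z)-\nabla F(z')\|^2+\|\zeta(z)-\zeta(z')\|_{L^2}^2.
\]
So every oracle under consideration lies in $\mathcal O_2(\sigma,\bar L,\bar L)$, and
Theorem~\ref{thm:upper} applies.
Conversely, take the $(L/2)$-smooth instance of Theorem~\ref{thm:lower} with
$\ell_x=\ell_y=\bar L/2$. For it, the right-hand side is at most
$(L^2/4+\bar L^2/2)\|z-z'\|^2$, so its oracle is $\bar L$-MSS.
\end{proof}

For $\sigma\le\bar LD$ the minimum in \eqref{eq:mss} equals $\sigma^2$.
This recovers the bound of~\cite{song} without its hypothesis on the deterministic term.

\section{Conclusion}

The complexity of stochastic NC--C optimization is a sum of four costs.
They pay for solving the noiseless subproblems, estimating one gradient accurately,
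maintaining that estimate as $x$ moves, and averaging the noise that varies with $y$.
In the worst case, same-sample differences reduce the last cost only when $\sigma$ exceeds
the order of $\ell_yD$. This explains the threshold in the theorem of Song and Xu.

Our results count oracle calls only, and the constants are large.
The hard instances have high dimension, and their sample gradients are not required to be
gradients of sample losses. We have not determined the complexity in fixed dimension, or
for $K=1$ in the regimes where differences help.

\appendix

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

\paragraph{The weights.}
For $\varphi\in\R^m$, let $a(\varphi)\in\R^{m+1}$ be the unit vector with spherical
coordinates $\varphi$. That is, $a_i=\cos\varphi_i\prod_{j<i}\sin\varphi_j$ for $i\le m$,
and $a_{m+1}=\prod_j\sin\varphi_j$.
Then $\partial_ka=(\prod_{j<k}\sin\varphi_j)\,t_k$, where $t_1,\dots,t_m$ are orthonormal
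and $t_k$ depends only on $\varphi_k,\dots,\varphi_m$.
For $i<k$ it follows that $\partial_i\partial_ka=c_{ik}t_k$ with $|c_{ik}|\le|a_i|$.
Also $\|\partial_k^2a\|\le1$.
By Cauchy--Schwarz, the derivatives in a direction $e$ satisfy
$\|\partial_ea\|\le\|e\|$ and $\|\partial_e^2a\|\le3\|e\|^2$. Hence
\[
\sum_i|\partial_e(a_i^2)|\le2\|e\|,\qquad\sum_i|\partial_e^2(a_i^2)|\le8\|e\|^2.
\]
We have $W_i=a_i^2$ at $\varphi_j=\vartheta(u_j/\Lambda)$. The chain rule gives
\begin{equation}\label{eq:W}
\sum_iW_i\le1,\qquad\sum_i|\partial_eW_i|\le\frac4\Lambda\|e\|,\qquad
\sum_i|\partial_e^2W_i|\le C\|e\|^2.
\end{equation}
This proves the claims about $W$.

\paragraph{The partial derivatives.}
Define
\begin{gather*}
\phi_{i,0}:=W_i(u)\chi'(s_{i,1})-\operatorname{sgn}(s_{i,1})(|s_{i,1}|-3)_+,\qquad
\phi_{i,M}:=h'(s_{i,M}-b(u_i)),\\
\phi_{i,j}:=M\big(s_{i,j}-s_{i,j+1}-\tfrac1{4M}\big)_+\qquad(1\le j<M).
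\end{gather*}
Then
\begin{equation}\label{eq:partials}
\frac{\partial f}{\partial v_{i,j}}=\sqrt M(\phi_{i,j-1}-\phi_{i,j}),\qquad
\frac{\partial f}{\partial u_i}=g'(u_i)+\sum_k\chi(s_{k,1})\,\partial_iW_k(u)
-\frac{\phi_{i,M}\,\chi'(u_i)}{64}.
\end{equation}

\paragraph{(i) Concavity and smoothness.}
For $W_i\in[0,1]$, the function $W_i\chi(s)-\frac12(|s|-3)_+^2$ is concave, because
$|\chi''|\le1$ and $\chi''=0$ on $(-3,3)$.
The other terms containing $v$ are negatives of convex functions of affine expressions.

The gradient of $f$ is locally Lipschitz, so it suffices to bound the Hessian almost
everywhere. Take a direction $(e,e')$ in $(u,v)$.
By \eqref{eq:W} and the boundedness of $\chi,\chi',\chi''$, the second derivative of
$\sum_iW_i\chi(s_{i,1})$ is at most $C(\|e\|^2+M\|e'\|^2)$ in absolute value.
The same bound holds for the terms with $g$, $h$ and $(|s_{i,1}|-3)_+^2$, which separate
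over $i$; here we use $0\le h'\le1$. The remaining terms contribute at most
$M^2\sum_{i,j}(e'_{i,j}-e'_{i,j+1})^2\le4M^2\|e'\|^2$.
The total is at most $C(\|e\|^2+M^2\|e'\|^2)$, as required.

\paragraph{(ii) Size bounds.}
We have $f(u,0)=\sum_ig(u_i)\ge-45m\Lambda$ and $f(0,v)\le\frac72\sum_iW_i(0)\le4$.
The sum in \eqref{eq:partials} has absolute value at most $14$.
It vanishes unless $\Lambda<u_i<2\Lambda$, and there $g'(u_i)=-15$.
The last term of \eqref{eq:partials} lies in $[-1/64,0]$.
Hence $-30\le\partial f/\partial u_i\le0$ everywhere, and $\partial f/\partial u_i=0$ for
$u_i\ge4\Lambda$. This gives both gradient bounds. It also shows that
\begin{equation}\label{eq:steep}
\partial f/\partial u_i\le-1\qquad\text{if }u_i\le-1\text{ or }1\le u_i\le2\Lambda.
\end{equation}

\paragraph{(iii) Gradient barrier.}
By \eqref{eq:steep} we may assume that every $u_i$ lies in $(-1,1)\cup(2\Lambda,\infty)$.
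Let $k$ be the first index with $|u_k|<1$; it exists because $u_m<1$.
Then $W_k(u)=1$, and all other weights vanish.

We find the unconstrained maximizer of $f(u,v)-\frac12\|v\|^2$ and check that it is
feasible. The problem separates over blocks. For $i\ne k$, the zero block is critical and
hence optimal. For block $k$, put $b:=b(u_k)$ and let $s\in\R^M$ maximize the strongly
concave function
\[
s_1-\frac M2\sum_{j<M}\Big(s_j-s_{j+1}-\frac1{4M}\Big)_+^2-h(s_M-b)-\frac1{2M}\sum_js_j^2.
\]
This function agrees with the objective of block $k$, up to a constant, when $|s_1|\le3$.
Replacing $s$ by its positive part does not decrease any term, so $s\ge0$.
Put $\phi_0:=1$ and define $\phi_1,\dots,\phi_M$ as above.
The optimality conditions are $\phi_{j-1}-\phi_j=s_j/M$.
Thus $1\ge\phi_1\ge\dots\ge\phi_M\ge0$ and $\frac1M\sum_js_j=1-\phi_M$.

If $\phi_M=1$, then $s=0$, which forces $\phi_M=0$. So $\phi_M<1$, and hence
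$s_M\le b+\phi_M$. Also $\phi_j\le1$ gives $s_j-s_{j+1}\le5/(4M)$. Therefore
\[
0\le s_j\le\frac3{16}+\phi_M+\frac{5(M-j)}{4M}<3.
\]
It follows that $s$ is critical, and so optimal, for the true objective of block $k$.
The resulting $v$ satisfies $\|v\|^2=\frac1M\sum_js_j^2\le3$, so it equals $v^*$.
Averaging the last display over $j$ gives $1-\phi_M\le\frac3{16}+\phi_M+\frac58$,
that is, $\phi_M\ge3/32$. By \eqref{eq:partials},
$\partial f/\partial u_k=-\phi_M/64\le-2^{-10}$.

\paragraph{(iv) Robust chain property.}
Call a coordinate \emph{late} if its position exceeds $\prog(w)$.
Late coordinates satisfy $|s_{i,j}|\le1/(16M)$ or $|u_i|\le1/16$.
If $v_{i,j}$ is late, so is its successor, and hence $\phi_{i,j}=0$.
For $j=M$ this uses $b>1/16$. The stated formula now follows from \eqref{eq:partials}.

Suppose that a coordinate and its predecessor are both late.
If the coordinate is $v_{i,j}$ with $j\ge2$, then $\phi_{i,j-1}=\phi_{i,j}=0$.
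If it is $v_{i,1}$, the predecessor is $u_{i-1}$, so $W_i(u)=0$.
If it is $u_i$, then $g'(u_i)=0$, $\partial_iW=0$ and $\phi_{i,M}=0$.
In each case the partial derivative vanishes. \qed

\section{Proof of Lemma~\ref{lem:adm}}\label{app:adm}

Let $\widetilde F(\tilde x,\tilde y)$ be the bracket in \eqref{eq:F}, and let
$\widetilde\Phi$ be its maximum over $\|\tilde y\|\le2$.

\paragraph{Smoothness, concavity and the gap.}
With $t=\|\tilde x\|/R$ and $e=\tilde x/\|\tilde x\|$,
\[
\nabla\rho(\tilde x)=\frac{\chi(t)}t(\mathrm{Id}-ee^\top)+\chi'(t)\,ee^\top.
\]
This matrix is the identity for $t\le3$, has norm at most one, and is $(C/R)$-Lipschitz
in $\tilde x$. We also have $\|\nabla_uf\|\le30\sqrt m\le R$.
The term $\frac12(\|\tilde x\|-R)_+^2$ is half the squared distance to a ball, so it is $1$-smooth.
By Lemma~\ref{lem:chain}(i) and the chain rule,
$(\tilde x,y')\mapsto\widetilde F(\tilde x,y'/M)$ is $C_*$-smooth for a universal $C_*\ge1$.
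Hence $\nabla F$ has Lipschitz constant at most
$\alpha C_*\max\{\beta^{-2},4M^2/D^2\}=L/2$.

Concavity in $y$ is inherited from $f$. Lemma~\ref{lem:chain}(ii) gives
$\widetilde\Phi(0)\le4$ and $\widetilde\Phi\ge-45m\Lambda$.
So the initial gap is at most $50\alpha m\Lambda\le\Delta$.

\paragraph{Gradient of the value function.}
The dual maximizer is unique and equals $Vv^*$.
With $\gamma:=\nabla_uf(u,v^*)$, Danskin's theorem gives
\[
\nabla\widetilde\Phi(\tilde x)=\nabla\rho(\tilde x)U\gamma+\lambda e,\qquad
\lambda:=(\|\tilde x\|-R)_+.
\]
Suppose that $u_m<1$, so that $\|\gamma\|\ge2^{-10}$. We claim that
$\|\nabla\widetilde\Phi(\tilde x)\|\ge2^{-11}$.
If $\|\tilde x\|\le R$, the norm equals $\|\gamma\|$.
If $\|\tilde x\|>3R$, it is at least $2R-30\sqrt m\ge1$.
In the remaining case $\rho(\tilde x)=\tilde x$, and
$\langle U\gamma,e\rangle=\langle\gamma,u\rangle/\|\tilde x\|\ge-120m\Lambda/R\ge-2^{-11}$. Then
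\[
\|U\gamma+\lambda e\|^2\ge2^{-20}-2^{-10}\lambda+\lambda^2\ge2^{-20}-2^{-22}\ge2^{-22}.
\]
After scaling, $u_m<1$ implies $\|\nabla\Phi(x)\|\ge2^{-11}\alpha/\beta=4\eps$.

\paragraph{Moreau barrier.}
Let $x$ have $u_m\le1/2$, and suppose that $\So(x)<4\eps$.
Then $\|x^+-x\|/\beta<2\eps/(L\beta)<1/2$, so $x^+$ has $u_m<1$.
Since $X$ is the whole space, $\So(x)=\|\nabla\Phi(x^+)\|\ge4\eps$. This is a contradiction. \qed

\section{Proof of Lemma~\ref{lem:inner}}\label{app:inner}

We turn the saddle problem into a convex minimization over $y$ and a copy of $x$,
following an idea of Kovalev and Gasnikov~\cite{kovalev}.
To it we apply an accelerated stochastic scheme~\cite{lan} with inexact
models~\cite{devolder}, and we average the primal points as in~\cite{diag}.
The model errors are absorbed by the movement of the copy, so a constant number of
steps per model suffices.

Each gradient estimate below is the mean of $B$ calls.
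By \eqref{eq:vbe}, its conditional $L^q$ error is at most $s_B:=(2B^{1-q})^{1/q}s$.
We will use the inequality
\begin{equation}\label{eq:young}
at-t^2/4\le\min\{a^2,a\bar t\}\le a^q\,\bar t^{\,2-q}\qquad(a\ge0,\ 0\le t\le\bar t).
\end{equation}
Write $\Psi:=\max_y\psi(\cdot,y)$ and $\Psi_*:=\min_Z\Psi$.
Let $\mathcal W$ be the set of $w=(u,y)$ with $y\in Y$ and $u$ an arbitrary vector of the
primal space. Define
\[
H(x;w):=\tfrac14\|x-u\|^2-\psi(x,y),\qquad P(w):=\max_{x\in Z}H(x;w)\ge-\Psi_*.
\]
The function $H$ is convex in $w$, is $\frac12$-strongly concave in $x$, and has a
$4$-Lipschitz gradient. Let $x(w)$ be the maximizer. Then
\begin{equation}\label{eq:qg}
H(x;w)\le P(w)-\tfrac14\|x-x(w)\|^2\qquad(x\in Z).
\end{equation}

\paragraph{Step 1: Inexact models.}
Given $w$ and $\tilde x\in Z$, put $e:=P(w)-H(\tilde x;w)$ and
$\lambda(w'):=H(\tilde x;w)+\langle\nabla_wH(\tilde x;w),w'-w\rangle$. We claim that
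\begin{equation}\label{eq:model}
\lambda(w')\le H(\tilde x;w')\le P(w')\le\lambda(w')+34\|w'-w\|^2+2e\qquad(w'\in\mathcal W).
\end{equation}
Only the last inequality needs proof. Fix $x\in Z$, and put $a:=\|x-x(w)\|$ and $t:=\|w'-w\|$.
By \eqref{eq:qg}, $\|x-\tilde x\|\le a+2\sqrt e$. Smoothness and \eqref{eq:qg} give
\[
H(x;w')\le\lambda(w')+e-\frac{a^2}4+4(a+2\sqrt e)t+2t^2.
\]
Now use $4at-a^2/4\le16t^2$ and $8\sqrt e\,t\le e+16t^2$.

\paragraph{Step 2: Computing a model.}
The function $\varphi:=-H(\cdot;w)$ is convex and satisfies the descent inequality with
constant $3$. Starting from $x^0:=\Pi_Z(u)$, take $J:=2^{17}$ steps
\[
x^{j+1}:=\Pi_Z\big(x^j-\tfrac16(\nabla\varphi(x^j)+\zeta^j)\big),
\]
where $\zeta^j$ is the estimation error. Let $\tilde x$ be the mean of $x^1,\dots,x^J$.
Convexity, smoothness and the projection inequality give
\begin{align*}
\varphi(x^{j+1})-\varphi(x(w))\le{}&3\|x^j-x(w)\|^2-3\|x^{j+1}-x(w)\|^2
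+\langle\zeta^j,x(w)-x^j\rangle\\
&+\|\zeta^j\|\,\|x^{j+1}-x^j\|-\tfrac32\|x^{j+1}-x^j\|^2.
\end{align*}
The inner product has mean zero. The second line is at most $2r^{2-q}\|\zeta^j\|^q$, by
\eqref{eq:young} with $\bar t=2r$. Averaging over $j$ yields
$\E e\le\frac3J\E\|u-x(w)\|^2+2r^{2-q}s_B^q$.
Since $\|u-x(w)\|^2\le2\|u-\tilde x\|^2+8e$, we conclude that
\begin{equation}\label{eq:rel}
\E e\le\frac{12}J\,\E\|u-\tilde x\|^2+4r^{2-q}s_B^q.
\end{equation}

\paragraph{Step 3: Acceleration.}
Let $a_k:=k/300$ and $A_k:=k(k+1)/600$, so that $1/300\le a_k^2/A_k\le1/150$.
Set $z_0=\bar w_0:=(c,0)$. For $k=1,\dots,n$, put
\[
w_k=(u_k,y_k):=\frac{A_{k-1}\bar w_{k-1}+a_kz_{k-1}}{A_k},
\]
and compute $\tilde x_k$ from $w_k$ by Step~2. Let $e_k$ and $\lambda_k$ be the
corresponding error and model. With fresh calls form
$g_k=\nabla_wH(\tilde x_k;w_k)+(0,\zeta_k)$; its $u$-block $(u_k-\tilde x_k)/2$ is known
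exactly. Then set
\[
z_k:=\Pi_{\mathcal W}(z_{k-1}-a_kg_k),\qquad
\bar w_k:=\frac{A_{k-1}\bar w_{k-1}+a_kz_k}{A_k}.
\]
The output is $\bar x:=\sum_ka_k\tilde x_k/A_n$.
All iterates are bounded, so the expectations in Steps 2 and 3 are finite.

Apply \eqref{eq:model} at $\bar w_k$, and note that $34a_k^2/A_k\le1/4$. This gives
\[
A_kP(\bar w_k)\le A_{k-1}P(\bar w_{k-1})+a_k\lambda_k(z_k)+\tfrac14\|z_k-z_{k-1}\|^2+2A_ke_k.
\]
For every $w=(u,y)\in\mathcal W$, the projection inequality gives
\[
a_k\lambda_k(z_k)\le a_k\lambda_k(w)
+\tfrac12\big(\|z_{k-1}-w\|^2-\|z_k-w\|^2-\|z_k-z_{k-1}\|^2\big)
+a_k\langle\zeta_k,y-z_k^y\rangle.
\]
These inequalities hold for every realization. We may therefore take $w=(\bar x,y^*)$,
where $y^*$ maximizes $\psi(\bar x,\cdot)$. By \eqref{eq:model} and concavity of $H$ in $x$,
\[
\sum_ka_k\lambda_k(w)\le A_nH(\bar x;w)=-A_n\Psi(\bar x).
\]
Also $\frac12\|z_0-w\|^2\le D^2$ and $P(\bar w_n)\ge-\Psi_*$. Summing over $k$, we obtain
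\begin{align*}
A_n(\Psi(\bar x)-\Psi_*)\le D^2
&+\sum_k\Big[2A_ke_k-\tfrac14\|z_k^u-z_{k-1}^u\|^2\Big]\\
&+\sum_k\Big[a_k\|\zeta_k\|\,\|z_k^y-z_{k-1}^y\|-\tfrac14\|z_k^y-z_{k-1}^y\|^2\Big]\\
&+D\Big\|\sum_ka_k\zeta_k\Big\|-\sum_ka_k\langle\zeta_k,z_{k-1}^y\rangle.
\end{align*}
The variable $u$ is unconstrained, so
\[
\tfrac14\|z_k^u-z_{k-1}^u\|^2=\frac{a_k^2}{16}\|u_k-\tilde x_k\|^2
\ge\frac{A_k}{4800}\|u_k-\tilde x_k\|^2.
\]
As $24/J\le1/4800$, \eqref{eq:rel} bounds the mean of the first bracket by $8A_kr^{2-q}s_B^q$.
The second bracket is at most $(2D)^{2-q}a_k^q\|\zeta_k\|^q$, by \eqref{eq:young}.
The last sum has mean zero, and \eqref{eq:vbe} bounds the term before it.
Dividing by $A_n\ge n^2/600$ gives
\[
\E\Psi(\bar x)-\Psi_*\le C\Big(\frac{D^2}{n^2}+nr^{2-q}s_B^q
+n^{q-1}D^{2-q}s_B^q+Dn^{1/q-1}s_B\Big).
\]

\paragraph{Step 4: Parameters.}
Take $n:=\lceil C_1D/r\rceil$ and $B:=1+\lfloor n^{\nu-1}(C_1s/r)^\nu\rfloor$, with $C_1\ge2$.
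Then $D\le nr$, and $\mu:=n^{1/q}s_B/r\le2/C_1$.
The last bound is at most $Cr^2(C_1^{-2}+2\mu^q+\mu)$, which is at most $\theta r^2$ for a
large enough $C_1$. The number of calls is $(J+1)nB=O(n+(ns/r)^\nu)$, as claimed. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:second}

We use a multiscale form of the run-and-validate scheme of Ghadimi and Lan~\cite{ghadimi}.
Take $L=1$ and $r_j:=2^j\eps$. Let $J$ be the least integer with $r_J^2\ge8\Delta$.
At level $j\le J$ we use $2^jD$ as the bound on the dual radius.
Since $\nu\ge2$, replacing $(\eps,D)$ by $(2^j\eps,2^jD)$ multiplies each term of
\eqref{eq:rate} by at most $4^{-j}$.

\paragraph{Candidates.}
For each $j\le J$, run Proposition~\ref{prop:first} independently $3(j+1)$ times with
accuracy $r_j/4$. Each run costs $O(4^{-j}\mathcal N)$ rounds.
By Markov's inequality, with probability at least $1-64^{-(j+1)}$ some candidate of
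level $j$ has $\So\le r_j$.

\paragraph{Tests.}
To test a point $x$ at level $i$, perform one iteration of the method from $x$, with
radius $r_i$ and a fresh anchor estimate. This costs $O(4^{-i}\mathcal N)$ rounds.
Accept if the result $x'$ satisfies $\|x'-x\|\le3r_i/4$.

Let $x^\circ$ minimize $\Psi_x$ over $Z_x$. By convexity,
$\|x^\circ-x\|=\min\{\So(x)/2,r_i\}$.
Strong convexity and \eqref{eq:stepgap} give $\E\|x'-x^\circ\|^2\le4\theta r_i^2$.
So $\|x'-x^\circ\|<r_i/4$ with probability at least $3/4$.
In that case the test is \emph{correct}: it accepts if $\So(x)\le r_i$ and rejects if
$\So(x)\ge2r_i$.

Test each candidate of level $j$ at all levels $i=j,\dots,J$, each time taking the majority of
$O(i+1)$ independent repetitions. Level $i$ tests $O((i+1)^2)$ candidates.
By Hoeffding's inequality we can make all its verdicts correct with probability at least
$1-64^{-(i+1)}$. The total cost is $O(\sum_i(i+1)^34^{-i}\mathcal N)=O(\mathcal N)$.

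\paragraph{Selection.}
Among the candidates that pass all their tests, return one of lowest level.
If there is none, return $0$.
Suppose that some candidate of level $j$ has $\So\le r_j$, and that all verdicts at levels
$i\ge j$ are correct. Then that candidate passes all its tests.
So the output has level at most $j$ and has passed the test at level $j$. Consequently,
\[
\Pr\big(\So(\widehat x)\ge2^{j+1}\eps\big)\le64^{-j}\qquad(0\le j\le J).
\]

It remains to bound $\So(\widehat x)$ on all outcomes.
Strong convexity gives $\So(0)^2\le8\Delta$.
The point $x^+$ is the image of $2x$ under the proximal map of the convex function
$\Phi+\frac12\|\cdot\|^2$ on $X$, so $\So$ is $6$-Lipschitz.
A run with accuracy $r$ stays within distance $Tr$ of the origin.
Hence every candidate has norm at most $C\Delta/\eps$, and $\So(\widehat x)\le C4^J\eps$. Therefore
\[
\E\So(\widehat x)^2\le\eps^2\Big(4+\sum_{j<J}4^{j+2}64^{-j}+C\,16^J64^{-J}\Big)\le C\eps^2.
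\]
Dividing $\eps$ by a universal constant completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth.
Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.

\bibitem{vbe} B. von Bahr and C.-G. Esseen.
Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$.
\emph{Ann. Math. Statist.}, 36, 1965.

\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford.
Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.

\bibitem{devolder} O. Devolder, F. Glineur, and Y. Nesterov.
First-order methods of smooth convex optimization with inexact oracle.
\emph{Math. Program.}, 146, 2014.

\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang.
SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential
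estimator. \emph{NeurIPS}, 2018.

\bibitem{fradin} A. Fradin, A. Sadiev, L. Condat, and P. Richt\'arik.
Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with
heavy-tailed noise. arXiv:2512.18713, 2025.

\bibitem{ghadimi} S. Ghadimi and G. Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
\emph{SIAM J. Optim.}, 23, 2013.

\bibitem{kovalev} D. Kovalev and A. Gasnikov.
The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax
optimization. \emph{NeurIPS}, 2022.

\bibitem{lan} G. Lan.
An optimal method for stochastic composite optimization. \emph{Math. Program.}, 133, 2012.

\bibitem{li} H. Li, Y. Tian, J. Zhang, and A. Jadbabaie.
Complexity lower bounds for nonconvex-strongly-concave min-max optimization.
\emph{NeurIPS}, 2021.

\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v{c}.
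SARAH: A novel method for machine learning problems using stochastic recursive gradient.
\emph{ICML}, 2017.

\bibitem{pan} S. Pan, T. Zheng, and J. Li.
Optimal deterministic first-order oracle complexity for nonconvex-concave minimax
optimization. arXiv:2609.14235, 2026.

\bibitem{song} J. Song and Z. Xu.
Lower bounds for stochastic first-order algorithms with variance reduction in
nonconvex--concave minimax optimization. arXiv:2610.01662, 2026.

\bibitem{diag} K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh.
Efficient algorithms for smooth minimax optimization. \emph{NeurIPS}, 2019.

\bibitem{woodworth} B. Woodworth and N. Srebro.
Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.

\bibitem{wugu} Q. Wu, Z. Gu, and J. Yang.
Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.

\bibitem{finite} W. Wu, H. Zhang, Q. Chen, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin.
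Matching randomized bounds for finite-sum nonconvex-concave optimization.
arXiv:2610.16991, 2026.

\bibitem{spde} H. Zhang, M. Zhang, Z. Xu, and Y.-H. Dai.
Single-loop stochastic projected damped extragradient methods for nonconvex--(strongly)
concave minimax optimization. arXiv:2609.21747, 2026.

\bibitem{zhangxu} M. Zhang, Z. Xu, and A. M.-C. So.
A single-loop method with optimal leading-order oracle complexity for optimization and game
stationarity in nonconvex--concave minimax optimization. arXiv:2609.17973, 2026.

\bibitem{zhang21} S. Zhang, J. Yang, C. Guzm\'an, N. Kiyavash, and N. He.
The complexity of nonconvex-strongly-concave minimax optimization. \emph{UAI}, 2021.

\bibitem{sapd} X. Zhang, N. S. Aybat, and M. G\"urb\"uzbalaban.
SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems.
\emph{NeurIPS}, 2022.

\end{thebibliography}

\end{document}
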